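\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Distribution-Free Bounds and Minimax Rates for the Weight of the Log-Concave Background in a Two-Component Mixture Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{acj} define the log-concave background component of a density as a log-concave minorant whose integral, $\pi_0$, is as large as possible. On the real line, they prove that a plug-in estimator of $\pi_0$ is consistent when the density can be estimated with vanishing relative error. We construct an estimator in any fixed dimension $d$ which, for an i.i.d.\ sample from an arbitrary density, is both a finite-sample upper confidence bound for $\pi_0$ and strongly consistent. The fitted component converges in $L^1$ to the set of background components. We then show that the minimax rate for $\pi_0$ is $(\log n/n)^{\beta/(2\beta+d)}$ over a sufficiently large H\"older ball of any order $\beta>0$, under a fixed tail bound that may decay arbitrarily slowly. For $\beta\le2$ the distribution-free bound attains this rate without knowledge of the class. For $\beta>2$ the rate is attained by an estimator that uses the class, and we prove that no distribution-free upper confidence bound attains it.
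\end{abstract}

\section{Introduction}

\subsection{Two-component mixture models}

A density $f$ is often modeled as $f=\pi g+(1-\pi)u$, with $g$ describing the bulk of the data and $u$ left unspecified. The background $g$ is the law of the inliers in robust statistics \citep{huber} and the law of the null statistics in multiple testing \citep{gw}. The weight $\pi$ is not identifiable, since any part of the background can be moved into $u$. For known $g$, \citet{patra} therefore estimate the largest $\pi$ such that $\pi g\le f$.

\subsection{The Arias-Castro--Jiang approach}

\citet{acj} maximize over $g$ as well, within the class of symmetric, monotone or log-concave densities. The first two problems have explicit solutions. The third, which is our main subject, is
\begin{equation}\label{pi0}
\pi_0=\pi_0(f):=\sup\Big\{\int h:\ h\in\cC,\ h\le f\text{ a.e.}\Big\},
\end{equation}
where $\cC$ is the class of log-concave functions $h:\R^d\to[0,\infty)$ with $\int h\le1$.

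For $d=1$, their Theorems 7--9 show that the supremum is attained, that a confidence band for $f$ yields a confidence interval for $\pi_0$, and that $\pi_0(\hat f)$ is consistent if the density estimator $\hat f$ satisfies
\begin{equation}\label{ratio}
\E\bigg[\esssup_{|x|\le a}\frac{\max\{\hat f(x),f(x)\}}{\min\{\hat f(x),f(x)\}}\bigg]\to1\quad\text{for all }a>0.
\end{equation}
This condition is restrictive. For instance, a Gaussian kernel estimator violates it as soon as $f$ vanishes on an interval. Their results give no rate of convergence, and do not cover estimation of the log-concave component itself.

\subsection{Our contribution}

We work in any fixed dimension $d$, with an i.i.d.\ sample of size $n$ from a Lebesgue density $f$.

\begin{enumerate}
\item \emph{Consistency for every density} (Theorems \ref{thm:exist} and \ref{thm:cons}). We define an estimator $\hat\pi_n$ whose only input besides the data is a level $\alpha$. For every $f$, it is an upper confidence bound for $\pi_0$, simultaneously in $n$, and it converges to $\pi_0$ almost surely. The fitted component converges in $L^1$ to the set of maximizers in \eqref{pi0}.

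\item \emph{The minimax rate} (Theorems \ref{thm:adapt}, \ref{thm:all} and \ref{thm:lower}). Let $\cF(\beta,L,\tau)$ be the set of densities in a H\"older ball of order $\beta$ and radius $L$ whose tail probabilities are bounded by an envelope $\tau$; see Section~\ref{sec:rates}. For every $\beta>0$, every $L\ge L_0(\beta,d)$ and every envelope,
\begin{equation}\label{main}
\inf_{T_n}\ \sup_{f\in\cF(\beta,L,\tau)}\E_f|T_n-\pi_0(f)|\ \asymp\ \Big(\frac{\log n}{n}\Big)^{\beta/(2\beta+d)}.
\end{equation}
The tails affect only the constant. For $\beta\le2$, $\hat\pi_n$ attains this rate, and needs only one-sided smoothness to do so. For any $\beta$, when the class is known, we obtain a two-sided confidence interval with length of this order, and a consistent confidence set for the background components.

\item \emph{Limits of distribution-free inference} (Theorem \ref{thm:free}). Lower confidence bounds valid for all densities are trivial. Upper bounds valid for all densities overshoot by order at least $n^{-2/(d+4)}$ at a certain $C^\infty$ density. The restriction to $\beta\le2$ for $\hat\pi_n$ is therefore unavoidable.
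\end{enumerate}

The construction also gives valid and consistent bounds for symmetric and monotone backgrounds, again for every density (Theorem~\ref{thm:other}). Our results are statistical, and we make no claim about efficient computation.

\subsection{More related work}

For a known background, finite-sample one-sided bounds on the weight are given by \citet{gw}, \citet{mr} and \citet{patra}. The quantity $1-\pi_0$ is the analogue, for the log-concave model, of the mixture index of fit of \citet{rudas}. Among recent papers, \citet{xiang} use the symmetric background of \citet{acj} in estimating local false discovery rates, and \citet{ki} estimate densities under a different measure of departure from log-concavity. We know of no earlier rate for \eqref{pi0}.

We borrow several ideas. Optimizing a semicontinuous functional over a distribution-free neighborhood of the empirical measure is the method of \citet{donoho}, who also explained why such inference can only be one-sided. Constraining all scales at once in order to adapt to smoothness is familiar from multiscale inference \citep{dw,dkm}. Smaller bandwidths in regions of low density are exploited by \citet{gl} and \citet{pr}. Our lower bounds use standard testing reductions \citep[Ch.~2]{tsybakov}. The main new step is the proof of Theorem~\ref{thm:adapt}, which turns a log-concave function that is approximately below $f$ on average into a log-concave minorant of $f$, with a loss of mass of the optimal order.

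\section{Log-concave background component}\label{sec:lc}

We write $B(x,r)$ for a closed Euclidean ball, $|K|$ for the volume of a set, $\dist$ for $L^1$ distance, and $\phi_w$ for the density of $\mathcal N(0,w^2I_d)$. Let $\cH_0=\cH_0(f)$ be the set of maximizers in \eqref{pi0}. We will use the fact that a convolution of integrable log-concave functions is log-concave \citep{prekopa}.

Let $\cQ$ be the class of sets $\{x:q(x)\ge0\}$, where $q$ is a polynomial of degree at most two. It contains closed balls and complements of open balls. For finite measures, define
\[
D(\mu,\nu):=\sup_{A\in\cQ}\big(\sqrt{\mu(A)}-\sqrt{\nu(A)}\big),
\qquad \bar D(\mu,\nu):=D(\mu,\nu)\vee D(\nu,\mu).
\]
We identify a nonnegative integrable function with the measure it defines. Both $D$ and $\bar D$ satisfy the triangle inequality, $D(h,f)=0$ when $h\le f$, and $\bar D(f,f')\le\|f-f'\|_1^{1/2}$.

We have $\mu*\phi_w(x)=\int_0^{\phi_w(0)}\mu(B_t)\,dt$, where $B_t=\{y:\phi_w(x-y)\ge t\}$ is a ball. Since $\phi_w(0)\le w^{-d}$, Minkowski's inequality in $L^2(dt)$ gives
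\begin{equation}\label{smooth}
\sqrt{\mu*\phi_w(x)}\le\sqrt{\nu*\phi_w(x)}+D(\mu,\nu)\,w^{-d/2}\qquad\text{for all }x\in\R^d,\ w>0.
\end{equation}

\begin{thm}\label{thm:exist}
For every density $f$ on $\R^d$, the set $\cH_0$ is not empty. If $h_k\in\cC$ and $D(h_k,f)\to0$, then $\limsup\int h_k\le\pi_0$. If also $\liminf\int h_k\ge\pi_0$, then $\dist(h_k,\cH_0)\to0$.
\end{thm}

\begin{proof}
It suffices to show that any sequence $h_k\in\cC$ with $D(h_k,f)\to0$ has a subsequence converging in $L^1$ to some $h\in\cC$ with $h\le f$ a.e. The first claim then follows by taking a maximizing sequence, and the others by arguing along subsequences.

The sequence is tight, because $\limsup_k\int_{\|x\|\ge R}h_k\le\int_{\|x\|\ge R}f$ for every $R$. Along a subsequence it converges weakly to a finite measure $\mu$, and the total masses converge. By \eqref{smooth}, $\mu*\phi_w\le f*\phi_w$ for all $w$. Integrating against nonnegative bounded continuous functions and letting $w\to0$, we see that $\mu$ has a density $h\le f$.

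If $\int h=0$, then $h_k\to0$ in $L^1$. Otherwise we apply to $h_k/\int h_k$ the following result \citep[Prop.~2]{cule}: if log-concave densities converge weakly to a density, then the limit has a log-concave version and the convergence holds in $L^1$.
\end{proof}

Theorem~\ref{thm:exist} says that $\pi_0$ is upper semicontinuous. To bound $\pi_0$ from below, we need to lower a function while preserving its log-concavity.

\begin{lem}\label{lem:psi}
Let $a,a'\ge0$ and $0<\gamma<1$. The function $\psi(t)=(t-at^\gamma-a')_+$ is continuous and nondecreasing on $[0,\infty)$, and $\psi(h)$ is log-concave whenever $h$ is.
\end{lem}

\begin{proof}
We have $\psi(e^y)=e^y(1-ae^{-(1-\gamma)y}-a'e^{-y})_+$. The expression in parentheses is concave and nondecreasing in $y$. Hence so is $\log\psi(e^y)$, as a function with values in $[-\infty,\infty)$. Compose it with $\log h$.
\end{proof}

\begin{rem}
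It follows that \eqref{ratio} can be replaced by locally uniform consistency of the density $\hat f$, which is the condition used by \citet{acj} in their other two settings. Indeed, let densities $f_k$ converge to $f$ uniformly on bounded sets. Scheff\'e's lemma and Theorem~\ref{thm:exist} give $\limsup\pi_0(f_k)\le\pi_0(f)$. For $h\in\cH_0(f)$ and $\eta>0$, the log-concave function $(h-\eta)_+\mathbf 1_{B(0,1/\eta)}$ is eventually below $f_k$. Letting $\eta\to0$ gives $\liminf\pi_0(f_k)\ge\pi_0(f)$.
\end{rem}

\subsection{Estimation and consistency}

To dispense with conditions on $f$, we do not estimate it at all. Let $\mu_n$ be the empirical measure of the sample, fix $\alpha\in(0,1)$, and set
\[
V:=\frac{(d+1)(d+2)}2,\qquad
\eps_n:=2\sqrt{\frac{(V+2)\log(2n+1)+\log(8/\alpha)}{n}}.
\]
Define
\begin{equation}\label{est}
\hat\cC_n:=\{h\in\cC:D(h,\mu_n)\le\eps_n\},\qquad
\hat\pi_n:=\sup_{h\in\hat\cC_n}\int h,
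\end{equation}
and let $\hat h_n\in\hat\cC_n$ satisfy $\int\hat h_n\ge\hat\pi_n-1/n$.\footnote{The supremum defining $D$ can be restricted to polynomials with rational coefficients. The supremum in \eqref{est} can be restricted to a countable $L^1$-dense subset of $\cC$, because multiplying a feasible $h$ by $\theta<1$ leaves a slack of at least $(1-\theta)\eps_n^2$ in each constraint on $\int_Ah$. So $\hat\pi_n$ is measurable, and $\hat h_n$ can be chosen measurably.} Like $\pi_0$, the estimator $\hat\pi_n$ is invariant under invertible affine maps.

We use the Vapnik--Chervonenkis relative deviation inequalities \citep[Thm.~5.1]{bbl}. For a sample from $\mu$ and a class of sets with shatter coefficients $S(\cdot)$, each of
\[
\sup_A\frac{\mu(A)-\mu_n(A)}{\sqrt{\mu(A)}},\qquad \sup_A\frac{\mu_n(A)-\mu(A)}{\sqrt{\mu_n(A)}}
\]
exceeds $\eps$ with probability at most $4S(2n)e^{-n\eps^2/4}$. The class $\cQ$ comes from a vector space of dimension $V$, so $S(2n)\le(2n+1)^V$ \citep[Ch.~13]{dgl}. Since $\sqrt s-\sqrt t\le(s-t)/\sqrt s$ for $s>t\ge0$, the event
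\begin{equation}\label{Omega}
\Omega_n:=\{\bar D(\mu_n,f)\le\eps_n\}\quad\text{satisfies}\quad\P_f(\Omega_n^c)\le\alpha(2n+1)^{-2}.
\end{equation}
Thus all the $\Omega_n$ hold with probability at least $1-\alpha$, and almost surely all but finitely many hold.

\begin{thm}\label{thm:cons}
For every density $f$ on $\R^d$,
\[
\P_f(\hat\pi_n\ge\pi_0\text{ for all }n)\ge1-\alpha.
\]
Moreover, almost surely, $\hat\pi_n\to\pi_0$ and $\dist(\hat h_n,\cH_0)\to0$.
\end{thm}

\begin{proof}
On $\Omega_n$, any $h\in\cH_0$ satisfies $D(h,\mu_n)\le D(f,\mu_n)\le\eps_n$. So $\cH_0\subset\hat\cC_n$ and $\hat\pi_n\ge\pi_0$. On the same event, $D(\hat h_n,f)\le2\eps_n$ and $\int\hat h_n\ge\pi_0-1/n$. We conclude with \eqref{Omega} and Theorem~\ref{thm:exist}.
\end{proof}

In particular, if the background $h_0$ is unique and $\pi_0>0$, then $\hat h_n/\int\hat h_n$ converges almost surely in $L^1$ to the background density $h_0/\pi_0$.

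\section{Rates of convergence}\label{sec:rates}

A \emph{tail envelope} is a nonincreasing function $\tau:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and tends to $0$. We consider densities such that
\begin{equation}\label{tail}
\int_{\|x\|\ge r}f\le\tau(r)\qquad\text{for all }r\ge0.
\end{equation}
Every density satisfies \eqref{tail} for some envelope.

For $\beta>0$, let $\ell=\lceil\beta\rceil-1$. The class $\cF(\beta,L,\tau)$ consists of the densities satisfying \eqref{tail} whose partial derivatives of orders $0,\dots,\ell$ are bounded by $L$, those of order $\ell$ being H\"older with exponent $\beta-\ell$ and constant $L$. For $\beta\le2$, the class $\cF^+(\beta,L,\tau)$ consists of the densities $f\le L$ that satisfy \eqref{tail} and, for almost every $x$,
\begin{equation}\label{onesided}
f*\phi_w(x)\le f(x)+Lw^\beta\qquad\text{for all }0<w\le1.
\end{equation}
Taylor's formula and the symmetry of $\phi_w$ give
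\begin{equation}\label{incl}
\cF(\beta,L,\tau)\subset\cF^+(\beta\wedge2,C_dL,\tau).
\end{equation}
Condition \eqref{onesided} rules out sharp dips but allows sharp peaks. For example, location mixtures of a Laplace density on the line satisfy it with $\beta=2$.

Throughout this section,
\[
\gamma:=\frac{\beta}{2\beta+d},
\]
and $C,c$ are positive constants that depend only on $(d,\beta,L,\tau)$ and may change from line to line. For fixed $\alpha$, we have $\eps_n^{2\gamma}\asymp(\log n/n)^{\gamma}$.

The erosion of a set $K$ is $K\ominus r:=\{x:B(x,r)\subset K\}$. If $K\subset B(0,R)$ is convex, then
\begin{equation}\label{erosion}
|K|-|K\ominus r|\le C_d\,R^{d-1}r.
\end{equation}
Indeed, by the coarea formula, the left side is the integral over $s\in(0,r)$ of the surface area of $K\ominus s$. A convex subset of a ball has no more surface area than the ball.

The next lemma explains why the tails of $f$ do not affect the rate: the relevant log-concave functions have uniformly exponential tails, whatever $\tau$ is.

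\begin{lem}\label{lem:prior}
{\rm(a)} There is $\pi_*=\pi_*(d,\beta,L,\tau)>0$ such that $\pi_0(f)\ge\pi_*$ for all $f\in\cF^+(\beta,L,\tau)$.

{\rm(b)} If $g\in\cC$, $g\le M$ and $\int_{B(0,R)}g\ge m>0$, then $g(x)\le C'e^{-c'\|x\|}$ for all $x$, where $C',c'>0$ depend only on $(d,M,R,m)$.
\end{lem}

\begin{proof}
(a) Choose $R$ with $\tau(R)\le1/2$, and let $w\le1$. Averaging over centers in $B(0,R+1)$, we find $x_0$ with $\int_{B(x_0,w)}f\ge\frac12(w/(R+1))^d$. On $B(x_0,w)$ we then have
\[
f*\phi_w\ge c_1:=\tfrac12(2\pi)^{-d/2}e^{-2}(R+1)^{-d}.
\]
As $c_1$ does not depend on $w$, we can fix $w$ with $Lw^\beta\le c_1/2$. By \eqref{onesided}, $\frac12c_1\mathbf 1_{B(x_0,w)}$ is a log-concave minorant of $f$.

(b) Let $t_0=m/(2|B(0,R)|)$. The convex set $\{g\ge t_0\}\cap B(0,R)$ has volume at least $m/(2M)$. By \eqref{erosion}, it contains a ball $B(x_0,\rho)$ with $\rho=\rho(d,M,R,m)>0$. The convex set $\{g\ge t_0/e\}$ contains this ball and has volume at most $e/t_0$. If it contains $x$, it contains a cone of volume $c_d\rho^{d-1}\|x-x_0\|$. It therefore lies in $\{\|x-x_0\|<R_1\}$ for some $R_1=R_1(d,M,R,m)$. Along every ray from $x_0$, the concave function $\log g$ has thus dropped by at least $1$ at distance $R_1$. Hence $g(x)\le Me^{1-\|x-x_0\|/R_1}$ for all $x$.
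\end{proof}

\subsection{Smoothness of order at most two}

\begin{thm}\label{thm:adapt}
Let $0<\beta\le2$ and $f\in\cF^+(\beta,L,\tau)$. On the event $\Omega_n$,
\[
\pi_0\le\hat\pi_n\le\pi_0+C\eps_n^{2\gamma}.
\]
Consequently $\E_f|\hat\pi_n-\pi_0|\le C\eps_n^{2\gamma}$. By \eqref{incl}, the same holds for $f\in\cF(\beta,L,\tau)$.
\end{thm}

The idea is to smooth a feasible function, which preserves its mass and its log-concavity, and then to lower it until it fits under $f$. Subtracting a constant would achieve this, but could cost an extra factor $(\log n)^d$ because the support is unbounded. We avoid that loss by eroding each level set by an amount that depends on the level.

\begin{proof}
On $\Omega_n$ we have $\hat\pi_n\ge\pi_0$, and each $h\in\hat\cC_n$ satisfies $D(h,f)\le2\eps_n$. Off $\Omega_n$ the error is at most $1$. By \eqref{Omega}, it is enough to prove that
\begin{equation}\label{goal}
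h\in\cC,\quad D(h,f)\le\eps\qquad\Longrightarrow\qquad\int h\le\pi_0+C\eps^{2\gamma}.
\end{equation}
By Lemma~\ref{lem:prior}(a), and enlarging $C$ if needed, we may assume $\int h\ge\pi_*$ and $0<\eps^2\le\pi_*/8$.

\medskip\noindent\emph{Step 1: smoothing.}
The function $h_w:=h*\phi_w$ is positive, smooth, bounded and log-concave, and has the same integral as $h$. By \eqref{smooth} and \eqref{onesided}, outside a fixed null set of points $x$, for all $0<w\le1$ and $t\ge0$,
\begin{equation}\label{point}
h_w(x)\ge t\quad\Longrightarrow\quad f(x)\ge t-2\eps w^{-d/2}\sqrt t-Lw^\beta.
\end{equation}
We ignore this null set from now on. Put
\[
w_0:=\eps^{2/(2\beta+d)},\qquad b:=w_0^\beta=\eps w_0^{-d/2}=\eps^{2\gamma},\qquad g:=h_{w_0}.
\]
By \eqref{smooth}, $g\le M:=(\sqrt L+1)^2$. Choose $R$ with $\tau(R)\le\pi_*/8$. Then $\int_{\|x\|\ge R}h\le(\sqrt{\tau(R)}+\eps)^2\le\pi_*/2$, so $\int_{B(0,R)}h\ge\pi_*/2$. As $w_0\le1$, this gives $\int_{B(0,R+1)}g\ge c$, and Lemma~\ref{lem:prior}(b) yields
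\begin{equation}\label{exp}
g(x)\le Ce^{-c\|x\|}.
\end{equation}

We use \eqref{point} in two ways. With $w=w_0$ and $t=g(x)$, it gives
\begin{equation}\label{coarse}
f\ge g-\kappa b,\qquad\kappa:=2\sqrt M+L.
\end{equation}
With $0<t\le M$ and $w(t):=w_0\,(t/(2M))^{1/(2\beta+d)}<w_0$, it gives
\begin{equation}\label{fine}
h_{w(t)}(x)\ge t\quad\Longrightarrow\quad f(x)\ge t-C_1bt^\gamma,
\end{equation}
where $C_1$ depends only on $(d,\beta,L)$.

\medskip\noindent\emph{Step 2: erosion.}
For $0<t\le M$, let $K_t:=\{g\ge t\}$ and $r(t):=2w_0\sqrt{\kappa b/t}$. Define
\[
\underline g(x):=\sup\{t\in(0,M]:x\in K_t\ominus r(t)\},\qquad\sup\emptyset:=0.
\]
Clearly $\underline g\le g$. To see that $\underline g$ is log-concave, suppose that $B(x_i,r(t_i))\subset K_{t_i}$ for $i=1,2$. For $\theta\in(0,1)$, let $x=\theta x_1+(1-\theta)x_2$ and $t=t_1^\theta t_2^{1-\theta}$. Then
\[
r(t)=r(t_1)^\theta r(t_2)^{1-\theta}\le\theta r(t_1)+(1-\theta)r(t_2).
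\]
Hence $B(x,r(t))\subset\theta K_{t_1}+(1-\theta)K_{t_2}\subset K_t$, so that $\underline g(x)\ge t$, as required.

By \eqref{exp}, $K_t\subset B(0,C\log(2M/t))$. Since $\{\underline g\ge t\}\supset K_t\ominus r(t)$, inequality \eqref{erosion} gives
\begin{equation}\label{loss}
\int g-\int\underline g\le C\int_0^Mr(t)\log^{d-1}(2M/t)\,dt\le Cw_0\sqrt b\le Cb.
\end{equation}
The last inequality holds because $\beta\le2$.

\medskip\noindent\emph{Step 3: comparison with $f$.}
We claim that
\begin{equation}\label{claim}
x\in K_t\ominus r(t)\quad\Longrightarrow\quad f(x)\ge t-C_1bt^\gamma.
\end{equation}
If $g(x)\ge t+\kappa b$, this follows from \eqref{coarse}. Suppose then that $g(x)<t+\kappa b$. Let $w=w(t)$ and $s=w_0^2-w^2>0$, and minimize
\[
J(z):=\log g(z)+\frac{\|z-x\|^2}{2s}
\]
over $B(x,r(t))$, where $g\ge t$. On the boundary of this ball,
\[
J(z)\ge\log t+\frac{r(t)^2}{2w_0^2}=\log t+\frac{2\kappa b}t>\log(t+\kappa b)>J(x).
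\]
A minimizer $z$ is therefore interior, and satisfies $x=z+s\nabla\log g(z)$.

Since $g=h_w*\phi_{\sqrt s}$, the function $\nu(y):=h_w(y)\phi_{\sqrt s}(z-y)/g(z)$ is a probability density. Differentiating under the integral shows that its mean is $z+s\nabla\log g(z)=x$; this is Tweedie's formula \citep{efron}. By Jensen's inequality for the concave function $\log h_w$, and the nonnegativity of Kullback--Leibler divergence,
\[
\log h_w(x)\ge\int\nu\log h_w
=\log g(z)+\int\nu(y)\log\frac{\nu(y)}{\phi_{\sqrt s}(z-y)}\,dy
\ge\log g(z)\ge\log t.
\]
Now \eqref{fine} applies, and \eqref{claim} is proved.

\medskip\noindent\emph{Step 4: conclusion.}
Let $\psi(t)=(t-C_1bt^\gamma)_+$. By \eqref{claim} and the continuity of $\psi$, we have $\psi(\underline g)\le f$ a.e. By Lemma~\ref{lem:psi}, $\psi(\underline g)$ is log-concave. Using \eqref{exp} and \eqref{loss},
\[
\pi_0\ge\int\psi(\underline g)\ge\int\underline g-C_1b\int g^\gamma\ge\int g-Cb=\int h-Cb,
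\]
which is \eqref{goal}.
\end{proof}

\begin{rem}
For a single density no tail condition is needed, since $\tau$ can be chosen to fit it. For every bounded density satisfying \eqref{onesided} with $\beta\le2$, we have $0\le\hat\pi_n-\pi_0=O((\log n/n)^\gamma)$ for all large $n$, almost surely.
\end{rem}

\subsection{Smoothness of any order}

Now let $\beta>0$ be arbitrary, and suppose that $\cF=\cF(\beta,L,\tau)$ is known. Here a plug-in estimator suffices. Fix a sequence that is $L^1$-dense in $\cF$, let $\tilde f_n$ be its first term with $\bar D(\tilde f_n,\mu_n)\le2\eps_n$, and set $\tilde\pi_n:=\pi_0(\tilde f_n)$. If there is no such term, set $\tilde\pi_n:=0$.

\begin{thm}\label{thm:all}
Let $\beta>0$. For all $f,f'\in\cF(\beta,L,\tau)$,
\begin{equation}\label{modulus}
|\pi_0(f)-\pi_0(f')|\le C\,\bar D(f,f')^{2\gamma}.
\end{equation}
Consequently, there is $C_2=C_2(d,\beta,L,\tau)$ such that, for every $f$ in this class, $|\tilde\pi_n-\pi_0|\le C_2\eps_n^{2\gamma}$ on $\Omega_n$. Also $\E_f|\tilde\pi_n-\pi_0|\le C\eps_n^{2\gamma}$.
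\end{thm}

\begin{proof}
On $\Omega_n$, the term $\tilde f_n$ exists and $\bar D(\tilde f_n,f)\le3\eps_n$. So only \eqref{modulus} needs proof. Suppose $\bar D(f,f')\le\eps$ with $0<\eps\le1$, and let $w_0=\eps^{2/(2\beta+d)}$ and $b=w_0^\beta$ as before.

Let $m=\lceil\beta\rceil$, and solve the Vandermonde system $\sum_{i=1}^ma_ii^{2j}=\mathbf 1\{j=0\}$, $0\le j<m$. Define
\[
T_wf(x):=\sum_{i=1}^m\frac{a_i}{|B(x,iw/m)|}\int_{B(x,iw/m)}f.
\]
This operator reproduces polynomials of degree less than $m$: odd terms vanish by symmetry, and nonconstant even terms by the choice of the $a_i$. Hence $|T_wf-f|\le Cw^\beta$, and likewise for $f'$. For any ball $B$, we have $|\int_Bf-\int_Bf'|\le2\eps(\int_Bf)^{1/2}+\eps^2$. Therefore
\begin{equation}\label{local}
|f(x)-f'(x)|\le C\Big(w^\beta+\eps w^{-d/2}\sup_{B(x,w)}\sqrt f+\eps^2w^{-d}\Big).
\end{equation}

Put $\eta:=w_0^{\beta\wedge1}\ge b$ and $u:=(f(x)+\eta)/(L+1)$, so that $b/(L+1)\le u\le1$. Take $w=w_0u^{1/(2\beta+d)}\le w_0$. Then $f\le f(x)+C\eta\le Cu$ on $B(x,w)$. Up to constants, the three terms in \eqref{local} are at most $bu^\gamma$, $bu^\gamma$ and $b^2u^{2\gamma-1}\le(L+1)bu^\gamma$. Thus
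\[
f'\ge\psi(f),\qquad\psi(t):=(t-Cbt^\gamma-Cb\eta^\gamma)_+.
\]

Take $h\in\cH_0(f)$. Replacing $h$ by $h\wedge L$, we may assume that $h\le L$ everywhere. By \eqref{incl}, Lemma~\ref{lem:prior}(a) and \eqref{tail}, $h$ has mass at least $c$ in $B(0,C)$. Lemma~\ref{lem:prior}(b) then gives $h(x)\le Ce^{-c\|x\|}$. By Lemma~\ref{lem:psi}, $\psi(h)$ is a log-concave minorant of $f'$, so
\[
\pi_0(f)-\pi_0(f')\le Cb\int h^\gamma+\int\big(h\wedge Cb\eta^\gamma\big)
\le Cb+Cb\eta^\gamma\log^d\frac2{b\eta^\gamma}\le Cb.
\]
The last step uses that $\eta$ is a fixed positive power of $b$. Exchanging $f$ and $f'$ completes the proof.
\end{proof}

\paragraph{Confidence interval and confidence set}
Define
\[
\hat\pi_l:=\tilde\pi_n-C_2\eps_n^{2\gamma},\qquad
\hat\pi_u:=\tilde\pi_n+C_2\eps_n^{2\gamma},\qquad
\hat\cH_n:=\Big\{h\in\hat\cC_n:\int h\ge\hat\pi_l\Big\}.
\]
Let $f\in\cF(\beta,L,\tau)$. On $\Omega_n$ we have $\hat\pi_l\le\pi_0\le\hat\pi_u$ and $\cH_0\subset\hat\cH_n$, so these hold for all $n$ with probability at least $1-\alpha$. The confidence set also shrinks to $\cH_0$: applying Theorem~\ref{thm:exist} to any sequence $h_n\in\hat\cH_n$ gives $\sup_{h\in\hat\cH_n}\dist(h,\cH_0)\to0$ almost surely.

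\section{Lower bounds}

\subsection{Estimation over a H\"older class}

Although $\pi_0$ is an integral, the rate in \eqref{main} is that of density estimation in the supremum norm. The reason is that one narrow dip in $f$ lowers every log-concave minorant on a whole half-space.

\begin{thm}\label{thm:lower}
For every $\beta>0$ there are $L_0,c>0$, depending only on $(\beta,d)$, such that for all $L\ge L_0$, every tail envelope $\tau$ and all large $n$,
\[
\inf_{T_n}\sup_{f\in\cF(\beta,L,\tau)}\E_f|T_n-\pi_0(f)|\ge c\,(\log n/n)^{\beta/(2\beta+d)}.
\]
Moreover, there is a density in the class at which any confidence interval of level $1-\alpha$ over the class has length at least $c(\log n/n)^{\beta/(2\beta+d)}$, with probability at least $1-2\alpha-o(1)$.
\end{thm}

\begin{proof}
Let $f_0$ be the convolution of the uniform density on $B(0,3/4)$ with the density proportional to $\exp(-1/(1-16\|x\|^2))$ on $\{\|x\|<1/4\}$. It is smooth, log-concave, supported in $B(0,1)$, and equal to a constant $m>0$ on $B(0,1/2)$. In particular $\pi_0(f_0)=1$.

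Take a smooth function $\xi$ supported in $B(0,1)$, with $\int\xi=0$, $|\xi|\le1$ and $\xi(0)=-1$. Let $w=(\log n/n)^{1/(2\beta+d)}$ and $\delta=aw^\beta$, with $a\in(0,1]$ to be fixed. Choose $N\ge cw^{-d}$ disjoint balls $B(x_j,w)\subset B(0,1/4)$, and set
\[
f_j(x):=f_0(x)+\delta\,\xi\big((x-x_j)/w\big),\qquad j=1,\dots,N.
\]
For a suitable $L_0$ and large $n$, the functions $f_0,\dots,f_N$ all belong to $\cF(\beta,L_0,\tau)$.

Let $j\ge1$, and let $h$ be log-concave with $h\le f_j$ a.e. Since $f_j<m-\delta/2$ near $x_j$, the point $x_j$ is not interior to the convex set $\{h>m-\delta/2\}$. So there is a unit vector $v$ such that $h\le m-\delta/2$ on $\{v\cdot x>v\cdot x_j\}$. This half-space contains the cap $B(0,1/2)\cap\{v\cdot x>1/4\}$, on which $f_j=m$. Hence $\int(f_j-h)\ge c_d\delta$, and
\[
\pi_0(f_j)\le1-c_d\delta.
\]

The number $\chi:=\int(f_j-f_0)^2/f_0$ does not depend on $j$ and is at most $C_da^2\log n/n$. The perturbations have disjoint supports, so the $\chi^2$ divergence of $N^{-1}\sum_{j\ge1}f_j^{\otimes n}$ from $f_0^{\otimes n}$ is
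\[
\frac{(1+\chi)^n-1}N\le\frac{n^{C_da^2}}N.
\]
It tends to zero if we fix $a$ with $C_da^2<d/(2\beta+d)$, and then so does the total variation distance.

Any estimator therefore errs by at least $c_d\delta/2$, with probability at least $1/2-o(1)$, under one of $f_0,\dots,f_N$. Similarly, under $f_0$, a valid interval contains $1$ with probability at least $1-\alpha$, and meets $[0,1-c_d\delta]$ with probability at least $1-\alpha-o(1)$.
\end{proof}

Theorems~\ref{thm:all} and \ref{thm:lower} together prove \eqref{main}.

\subsection{Distribution-free confidence bounds}

Call a confidence bound \emph{distribution-free} if it has level $1-\alpha$ under every density on $\R^d$. Part (a) below is an instance of the argument of \citet{donoho}.

\begin{thm}\label{thm:free}
{\rm(a)} A distribution-free lower bound $T_n$ for $\pi_0$ satisfies $\P_f(T_n>0)\le\alpha$ for every density $f$.

{\rm(b)} There is a $C^\infty$ density $f_*$, proportional to a Gaussian outside a ball, with the following property. For each $\eta>0$ there is $c>0$ such that, for all large $n$, every distribution-free upper bound $T_n$ satisfies
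\[
\P_{f_*}\big(T_n\ge\pi_0(f_*)+cn^{-2/(d+4)}\big)\ge1-\alpha-\eta.
\]
\end{thm}

For every $\beta$, the density $f_*$ belongs to $\cF(\beta,L,\tau)$ for suitable $L$ and $\tau$. When $\beta>2$, distribution-free upper bounds are thus polynomially slower than the minimax rate on these classes. By Theorem~\ref{thm:adapt}, $\hat\pi_n$ matches the bound in (b) up to a factor $(\log n)^{2/(d+4)}$.

\begin{proof}
(a) Set $f$ to zero on a dense open set of arbitrarily small probability, and renormalize. The new density has $\pi_0=0$, because a log-concave function with positive integral is positive on a ball. Under it, $T_n>0$ has probability at most $\alpha$. Its $n$-fold product is arbitrarily close to $f^{\otimes n}$ in total variation.

(b) Extend $\pi_0$ to nonnegative integrable functions by homogeneity. Let $F(x)=e^{-\|x\|^2}$ and
\[
G(u):=\int(F-e^{-u})_+=|B(0,1)|\int_0^ue^{-r}r^{d/2}\,dr,\qquad
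c_0:=\int_{x_1<0}(F(x)-e^{x_1})_+\,dx>0.
\]
On $(0,1/2]$ we have $G'(u)/G(u)\ge e^{-u}/u\ge1$, so $e^{-u}G(u)$ is nondecreasing there. Fix $\delta\in(0,1/4]$ with $G(\delta)\le c_0$. Take a smooth $\zeta:\R^d\to[0,1]$ supported in $\{\|x\|^2\le\delta/2\}$ with $\zeta(0)=1$, and let
\[
p(x):=\exp\big\{-(1-\zeta(x))\|x\|^2+\zeta(x)(\|x\|^2-\delta)\big\},\qquad f_*:=p\Big/\!\int p.
\]
Then $p(0)=e^{-\delta}$ and $F(x)\wedge e^{\|x\|^2-\delta}\le p(x)\le F(x)$.

We first show that
\begin{equation}\label{value}
\pi_0(p)\le\int F-G(\delta).
\end{equation}
Let $h$ be log-concave with $h\le p$ a.e. If $0$ is not interior to $\{h>0\}$, then $h$ vanishes on an open half-space with $0$ on its boundary, and $\int(F-h)\ge c_0$. Otherwise $h$ is continuous at $0$, so $h(0)\le e^{-\delta}$ and $h(x)\le e^{-\delta+v\cdot x}$ for some $v$. If $\|v\|\ge1$, integrating over $\{v\cdot x<0\}$ again gives $\int(F-h)\ge c_0$. If $\|v\|<1$, put $s=\|v\|^2/4$ and substitute $x=y-v/2$ to get
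\begin{align*}
\int(F-h)\ge\int\big(F(x)-e^{-\delta+v\cdot x}\big)_+dx
&=\int e^{v\cdot y-s}\big(F(y)-e^{-\delta-s}\big)_+dy\\
&\ge e^{-s}G(\delta+s)\ge G(\delta).
\end{align*}
Here we used the symmetry $y\mapsto-y$ with $\cosh\ge1$, and then $\delta+s\le1/2$. This proves \eqref{value}.

Now fill in the bottom of the dip. For $0<u\le\delta/2$, let $p_u:=p\vee(F\wedge e^{u-\delta})$. As $F\wedge e^{u-\delta}$ is log-concave, \eqref{value} gives
\[
\pi_0(p_u)-\pi_0(p)\ge G(\delta)-G(\delta-u)\ge cu.
\]
We have $p_u=p$ outside $\{\|x\|^2<u\}$, and $1\le p_u/p\le e^u$ on that set. Therefore
\[
\int(p_u-p)\le Cu^{1+d/2},\qquad\int(\sqrt{p_u}-\sqrt p)^2\le Cu^{2+d/2}.
\]
For small $u$, the density $f_u:=p_u/\int p_u$ thus satisfies
\[
\pi_0(f_u)\ge\pi_0(f_*)+cu,\qquad\|\sqrt{f_u}-\sqrt{f_*}\|_2^2\le Cu^{2+d/2}.
\]
The total variation distance between $f_u^{\otimes n}$ and $f_*^{\otimes n}$ is at most $\sqrt n\,\|\sqrt{f_u}-\sqrt{f_*}\|_2$. This is at most $\eta$ when $u=an^{-2/(d+4)}$ and $a=a(\eta,d)$ is small. Since $\P_{f_u}(T_n\ge\pi_0(f_u))\ge1-\alpha$, the result follows.
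\end{proof}

\begin{rem}
The example can be given compact support. The functions $(F-e^{x_1})_+$ and $(F-e^{-\delta+v\cdot x})_+$ with $\|v\|<1$ vanish outside $B(0,2)$. The proof is therefore unchanged if $F$ and $p$ are multiplied by a smooth, compactly supported, log-concave function with values in $[0,1]$ that equals $1$ on $B(0,2)$, such as $f_0(x/4)/m$ from the proof of Theorem~\ref{thm:lower}. After a rescaling, which preserves $\pi_0$, the density is supported in $B(0,1)$. So for $\beta>2$ the obstruction applies to $\cF(\beta,L,\tau)$ for every envelope $\tau$, once $L$ is large enough in terms of $(\beta,d)$.
\end{rem}

\section{Conclusion and discussion}

The weight of the log-concave background can be estimated consistently, and bounded from above, for any density in any fixed dimension. Under H\"older smoothness and a fixed tail envelope its minimax rate is \eqref{main}. A distribution-free upper bound attains that rate up to smoothness two, and not beyond. We close with an extension and some open questions.

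\subsection{Symmetric and monotone background components}

In \eqref{pi0} and \eqref{est}, replace log-concavity by evenness on $\R^d$, or, for densities on $[0,\infty)$, by being nonincreasing on $[0,\infty)$ and zero elsewhere. Both constraints are preserved by pointwise maxima, so the maximizer $h_0$ is unique up to null sets. Theorems 2 and 5 of \citet{acj} give consistency in these settings when $f$ can be estimated locally uniformly. For the weight, that requirement can be dropped.

\begin{thm}\label{thm:other}
In both settings, for every density $f$, we have $\P_f(\hat\pi_n\ge\pi_0\text{ for all }n)\ge1-\alpha$. Almost surely, $\hat\pi_n\to\pi_0$ and $\hat h_n\to h_0$ weakly as measures.
\end{thm}

\begin{proof}
As before, $\hat\pi_n\ge\pi_0$ and $D(\hat h_n,f)\le2\eps_n$ on $\Omega_n$. By the tightness argument in the proof of Theorem~\ref{thm:exist}, almost surely every subsequence of $(\hat h_n)$ has a further subsequence converging weakly to some $h\le f$ with $\int h\ge\pi_0$. In the symmetric setting, $h$ is even, since weak limits of symmetric measures are symmetric. In the monotone setting, the distribution functions are concave on $[0,\infty)$ and converge pointwise, so $h$ has a nonincreasing version. In both cases $h$ is a maximizer, hence equal to $h_0$.
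\end{proof}

\subsection{Open questions}

Problem \eqref{est} is not convex, and the constant in $\eps_n$ is conservative. A practical method would need an algorithm and a sharper calibration. Our rates concern $\pi_0$, and for the component itself we prove only consistency. Finally, we do not know whether a distribution-free bound can attain $n^{-2/(d+4)}$, with no logarithmic factor, over H\"older classes with $\beta>2$.

\end{document}
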